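# Certifying Stable Associations: The Exact Cost of Generalizing to an Unobserved Study

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-source analyses look for associations that will hold in a population that has not been sampled. Existing significance guarantees, including those for the maximin effect, refer to the observed studies. We ask for a list of associations whose false discovery rate (FDR) in a *new* study is at most $q$, assuming only that the studies are drawn from a common population. We give two procedures with this property in finite samples, for any number of variables and any dependence among them. When each study reports which associations it confirms, we determine how many more studies are needed than by an oracle that knows the population up to a relabelling of the variables. For weakly dependent variables and a long list of prescribed size, the cost is exactly one study. Under arbitrary dependence, matching an oracle whose observed and future error rates are $q_0<q$ takes asymptotically $1+H(q_0)/\mathrm{KL}(q_0\|q)$ times as many studies, and no smaller factor is possible. Neither cost depends on the number of variables. The first result rests on a new finite-sample inequality for cross-validation with abstention.

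## 1 Introduction

### 1.1 Problem formulation

Suppose that $L$ studies measure the same variables, and that study $l$ has regression vector $b^{(l)}$. The maximin effect of Meinshausen and Bühlmann (2015) is the point of the convex hull of $b^{(1)},\dots,b^{(L)}$ nearest to the origin. Guo (2024) constructed confidence intervals and tests for its coordinates, with the aim of finding variables whose effects carry over to new populations. In support of that aim, he selected yeast variants in four growth media and counted their confirmations in seven others. His theorems concern the maximin effect itself and do not bound the error in such an experiment.

We take that error as the object of inference. There are $p$ *claims*, such as "variable $i$ has a positive effect". Write $f^{(l)}_j=0$ if study $l$ confirms claim $j$, and $f^{(l)}_j=1$ otherwise. The unobserved target study has index $0$. For a list $S\subseteq[p]$, and a list $\widehat S$ computed from the $L$ sources, define
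$$
\mathrm{FDP}_l(S)=\frac{1}{\max(|S|,1)}\sum_{j\in S}f^{(l)}_j,\qquad \mathrm{FDR}(\widehat S)=\mathbf E\,\mathrm{FDP}_0(\widehat S). \tag{1}
$$
The goal is a long list with $\mathrm{FDR}(\widehat S)\le q$.

An analyst who knew the population of studies could compute the FDR of any selection rule. A real analyst must use the same few studies both to select among very many claims and to certify the selection. We ask how many additional studies this requires.

### 1.2 Our results and contribution

Section 3 shows that neither a nonzero maximin effect nor confirmation in every source controls (1), even with noiseless data. A simultaneous confidence bound over the claims does control it, but needs $L$ to grow like $\log p$. We show that the cost of certification, measured against the oracle, is free of $p$. There are three main results.

1. **An exact guarantee for cross-validation.** Apply any selection algorithm with each study left out in turn. Report one of the resulting lists if every held-out error and every distance between the lists is at most $q$, and otherwise report nothing. Then $\mathrm{FDR}\le\max\{q,1/(L+1)\}$ (Theorem 1).

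2. **One study under weak dependence.** With $L$ studies, this procedure matches the oracle that has $L-1$ studies, for long lists of prescribed size. No valid procedure matches the oracle that has $L$ studies. Choosing the size from the data costs at most one further study (Theorem 2).

3. **An exact factor under arbitrary dependence.** A second valid procedure matches the oracle at level $q_0$, uniformly over all populations, with
$$
\rho^*=1+\frac{H(q_0)}{\mathrm{KL}(q_0\|q)} \tag{2}
$$
times as many studies to first order. No valid procedure achieves a smaller factor (Theorems 3 and 4).

### 1.3 Related works

Replicability analysis controls the FDR for claims that an effect is present in several *observed* studies (Bogomolov and Heller, 2013; Li et al., 2022). Proposition 2 explains why this does not control (1). Duchi et al. (2024) use exchangeable environments, as we do, to construct prediction sets in a new environment. Dwork, Hu and Shao (2025) characterize the number of domains needed for learning through a dimension of the hypothesis class. Our comparison is made population by population and involves no such dimension.

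Conformal risk control handles monotone losses (Angelopoulos et al., 2024), and the FDP is not monotone. Angelopoulos (2026) treats general losses at the price of an additive stability term, which must be bounded or estimated. Theorem 1 uses only stability observed in the sample and has no additive term. Its proof borrows the leave-two-out array of Barber et al. (2021), whose jackknife+ guarantee loses a factor of two. The new point is that abstention exactly offsets the corresponding factor here.

Robbins (1956) observed that, for independent binomial observations, $L$ trials allow one to estimate the Bayes rule for $L-1$ trials. Theorem 2 shows that the same single trial also pays for finite-sample validity under every dependence structure. Comparison with an oracle that knows the distribution up to relabelling follows compound decision theory and Orlitsky and Suresh (2015).

Our second procedure combines known devices: betting factors (Waudby-Smith and Ramdas, 2024), a PAC-Bayesian averaging argument (Catoni, 2007), and a reduction of the candidates using part of the sample (Buescher and Kumar, 1996). The lower bounds use moment matching, as in Tian, Kong and Valiant (2017), and a truncated second-moment argument. To our knowledge, Theorem 1 and the two exact costs are new.

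**Notations.** Write $[p]=\{1,\dots,p\}$ and $a\wedge b=\min(a,b)$. For a nonnegative vector $w$, $|w|$ is the sum of its entries. $H(a)$ is the entropy of the Bernoulli($a$) law, and $\mathrm{KL}(a\|b)$ is the divergence between two Bernoulli laws, both in natural logarithms. For nonempty lists, put
$$
\mathrm{dist}(S,S')=1-\frac{|S\cap S'|}{\max(|S|,|S'|)}.
$$
This is the total variation distance between the uniform laws on $S$ and $S'$, so
$$
|\mathrm{FDP}_l(S)-\mathrm{FDP}_l(S')|\le\mathrm{dist}(S,S')\quad\text{for every study }l. \tag{3}
$$

## 2 Generalizable Discoveries: Error Rate and Oracle Benchmark

### 2.1 Multi-source data setup

Study $l$ produces data $\mathcal O^{(l)}$, and $f^{(l)}\in\{0,1\}^p$ is a fixed function of $\mathcal O^{(l)}$. Our basic assumption is the following.

**(A1)** The studies $0,1,\dots,L$, including their parameters, are independent and identically distributed.

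The *population* $\Pi$ is the law of $f^{(l)}$, and $r_j=\mathbf P(f^{(l)}_j=1)$ is the failure probability of claim $j$. A procedure is *valid at level $q$* if its FDR is at most $q$ for every $p$ and every distribution satisfying (A1). A procedure *reports* if its list is nonempty.

Condition (A1) replaces the assumption that the target is a mixture of the sources. Under it, control of (1) also controls claims that are actually false in the target.

**Proposition 1.** *Suppose that (A1) holds and that, given a study's parameters, each false claim is confirmed with probability at most $\alpha$. Then the expected proportion of claims in $\widehat S$ that are false in the target is at most $\mathrm{FDR}(\widehat S)/(1-\alpha)$.*

In high-dimensional regression, confirmations may therefore come from one-sided debiased Lasso tests at a fixed level. No multiplicity correction is needed within a study.

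### 2.2 Symmetric rules and the oracle

An oracle that knew the labelled population would name the best claims without any data. We exclude this by symmetry. A possibly randomized rule based on $f^{(1)},\dots,f^{(t)}$ is *symmetric* if relabelling the claims in its input relabels the distribution of its output in the same way. It may otherwise depend on $\Pi$, and it need not be valid for any other population. Define
$$
\mathrm{OPT}_t(k)=\text{the least FDR of a symmetric rule that uses $t$ studies and always reports $k$ claims.}
$$

For $x\in\{0,1\}^t$, the *cell* $C_x$ consists of the claims with pattern $(f^{(1)}_j,\dots,f^{(t)}_j)=x$. Let $N_x=|C_x|$, and let $r_x$ be the average of $r_j$ over $C_x$.

Permutations within cells leave the data unchanged. A symmetric rule therefore amounts to choosing a *selection* $w$, with integers $0\le w_x\le N_x$, and drawing $w_x$ claims uniformly from each cell. Given the data and $w$, its expected FDP in the target is
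$$
\mathrm{err}(w)=\frac1{|w|}\sum_xw_xr_x. \tag{4}
$$

## 3 Statistical Inference Challenges: Selection and Rare Populations

**Proposition 2.**

*(a) Let the covariates have identity covariance, and let $b^{(l)}=(1,\xi^{(l)})$ with $\xi^{(l)}\sim\mathcal N(0,I_d/d)$ be observed exactly. The list of signs of the nonzero maximin coordinates has*
$$
\mathrm{FDR}=\frac{d}{2(d+1)}\,\mathbf P\{\mathrm{Bin}(L-1,1/2)<d\}.
$$

*(b) For every $L$, the list of claims confirmed by all sources has worst-case FDR equal to one.*

*(c) Any procedure that reports whenever all sources confirm all claims has worst-case FDR at least $1/\{e(L+1)\}$.*

The first challenge is selection. In part (a), the maximin effect needs about $2d$ studies to remove $d$ variables whose signs are coin flips. This does not contradict the coverage theorem of Guo (2024), since those maximin coordinates are truly nonzero. His yeast analysis illustrates the distinction. The four variants selected at nominal FDR $0.1$ are confirmed in 17 of the 28 pairs of variant and test medium, although low power may explain some of the failures.

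The second challenge is that the target may be of a kind not yet seen. By part (c), a useful procedure needs $L$ of order at least $1/q$.

## 4 Cross-study Certification Methods

### 4.1 Leave-one-study-out certification

Let $\mathcal A$ map the data of $L-1$ studies to a list, without regard to the order of the studies. It may use a random seed, drawn once and independently of the data. One choice is the maximin test followed by the Benjamini–Hochberg procedure.

**Algorithm 1.**

1. For each $l\in[L]$, let $S_{-l}$ be the output of $\mathcal A$ on the sources other than $l$.
2. Check that all these lists are nonempty and that
$$
\max_l\mathrm{FDP}_l(S_{-l})\le q,\qquad \max_{l,l'}\mathrm{dist}(S_{-l},S_{-l'})\le q. \tag{5}
$$
3. If so, report $S_{-l}$ for a uniformly drawn $l$. Otherwise return the empty list.

We analyze two choices of $\mathcal A$.

**Voting with a prescribed size.** Draw independent $U_j\sim\mathrm{Unif}(0,1)$. For a set $I$ of studies, let $\mathrm{Top}_k(I)$ contain the $k$ claims with the smallest values of $\sum_{l\in I}f^{(l)}_j+U_j$. For $\mathcal A=\mathrm{Top}_k$, the first check in (5) implies the second (Lemma 1).

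**Voting with an adaptive size.** Fix $\epsilon\in(0,q/4)$ and draw $\tilde q\sim\mathrm{Unif}[q-2\epsilon,q-\epsilon]$. Let $\mathcal K=\{p\wedge\lfloor(1+\epsilon)^i\rfloor:i\ge0\}$. For $|I|=L-1$, put
$$
\widehat\phi_I(k)=\frac1{L-1}\sum_{l\in I}\mathrm{FDP}_l\big(\mathrm{Top}_k(I\setminus\{l\})\big),\qquad
\widehat k(I)=\max\{k\in\mathcal K:\widehat\phi_I(k)\le\tilde q\}. \tag{6}
$$
The algorithm returns $\mathrm{Top}_{\widehat k(I)}(I)$, or the empty list if no $k$ qualifies.

### 4.2 Certification by blocks

Under strong dependence, it can matter *which* studies failed to confirm a claim, and voting ignores this information. Our second method uses it. Write $L=t+m$, fix $q_0\in(0,q)$, and define
$$
g(y)=1-\frac{q-q_0}{q(1-q)}(y-q).
$$
Thus $g(0)=(1-q_0)/(1-q)$ and $g(1)=q_0/q$.

**Algorithm 2.**

1. From the first $t$ studies, partition the claims into blocks $C_x$ and choose weights $\nu_x>0$ with $\sum_x\nu_x\le1$.
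2. For each nonempty block, compute $E_x=\nu_x\prod_{l=t+1}^{L}g\big(\mathrm{FDP}_l(C_x)\big)$.
3. Find a largest selection $\widehat w$ with $\sum_x\widehat w_x\log E_x\ge0$.
4. Report $\widehat w_x$ uniformly drawn claims from each block.

Step 3 only requires sorting the blocks by $E_x$. We use the notation $r_x$ and $\mathrm{err}(w)$ for general blocks as well. The default blocks are the cells of Section 2.2, with weights
$$
\nu_x=\Big[(t+1)\binom{t}{|x|}\Big]^{-1}. \tag{7}
$$

## 5 Theoretical Justification

We begin with the validity of Algorithm 1.

**Theorem 1.** *Let $L\ge2$, and suppose that $\mathcal O^{(0)},\dots,\mathcal O^{(L)}$ are exchangeable. For every $\mathcal A$, Algorithm 1 satisfies*
$$
\mathrm{FDR}\le\max\{q,\,1/(L+1)\}.
$$

The nominal level is thus attained as soon as $L+1\ge1/q$. Proposition 2(c) shows that this requirement is necessary up to a factor $e$.

**Remark 1 (The stability check).** The second check in (5) cannot be dropped for general $\mathcal A$, as a parity example in the style of Kearns and Ron (1999) shows. Let each study confirm exactly one of two claims, labelled $0$ and $1$, uniformly at random. Let $\mathcal A$ return the claim given by the parity of the confirmed labels. With probability $1/2$ all held-out errors vanish, yet the target error has mean $1/2$. The FDR is then $1/4$ for every $L$.

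**Remark 2 (Other losses).** The proof uses only (3) and the bound $0\le\mathrm{FDP}_l\le1$. It applies to any learning algorithm and any loss in $[0,1]$, with abstention assigned loss zero and distance measured by the largest difference in loss.

To study power, we allow local dependence such as linkage disequilibrium.

**(A2)** For each $j$, there are at most $\kappa$ indices $j'$, counting $j$ itself, for which $f^{(l)}_j$ and $f^{(l)}_{j'}$ are not independent.

The probabilities $r_j$ are unrestricted, so useful claims may be arbitrarily sparse.

**Theorem 2.** *Suppose that (A1) holds.*

*(a) Suppose that (A2) holds, $L\ge2$ and $\mathrm{OPT}_{L-1}(k)\le q-\epsilon$. Then Algorithm 1 with $\mathcal A=\mathrm{Top}_k$ reports $k$ claims with probability at least*
$$
1-5L2^L\epsilon^{-1}\sqrt{\kappa/k}.
$$

*(b) Suppose that (A2) holds, $L\ge3$ and $\mathrm{OPT}_{L-2}(k)\le q-4\epsilon$. Then Algorithm 1 with the adaptive size (6) reports at least $k$ claims with probability at least $1-CL2^L\epsilon^{-2}\sqrt{\kappa/k}$, where $C$ is an absolute constant.*

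*(c) Fix $L,k\ge1$ and $\epsilon>0$. For every procedure based on $f^{(1)},\dots,f^{(L)}$ that is valid at level $q$, there is a population with independent claims for which*
$$
\mathrm{OPT}_L(k)\le\epsilon\qquad\text{and}\qquad\mathbf P(\widehat S\ne\varnothing)\le q+\epsilon.
$$

Parts (a) and (b) are informative when $L$ is fixed and $k/\kappa$ is large, and they are uniform in $p$. Condition (A2) is needed only for power. The procedures remain valid when it fails.

Reporting an arbitrary list with probability $q$ is always valid. Part (c) says that, with the oracle's number of studies, a valid procedure may report essentially no more often than this, even though the oracle is almost error-free. On the same population, with $k$ large and $\epsilon<q$, one more study raises the reporting probability to nearly one by part (a).

## 6 Arbitrary Dependence: The Exact Factor

We now drop (A2). Put $\lambda=\log\dfrac{q(1-q_0)}{q_0(1-q)}$.

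**Theorem 3.** *Suppose that (A1) holds and $m(q-q_0)\ge1-q$.*

*(a) Algorithm 2 has $\mathrm{FDR}\le q$ for every choice of blocks and weights.*

*(b) Condition on the first $t$ studies. Let $w$ be a selection with $\mathrm{err}(w)\le q_0$ and $\sum_xw_x\log(1/\nu_x)\le B|w|$. If*
$$
m\,\mathrm{KL}(q_0\|q)\ge B+\lambda\sqrt{m\log(1/\eta)/2}, \tag{8}
$$
*then Algorithm 2 reports at least $|w|$ claims with probability at least $1-\eta$.*

Without weak dependence, what the oracle can achieve varies with the sample. We therefore use a random benchmark. Let $k^*_t$ be the largest size of a selection from the cells of the first $t$ studies that satisfies
$$
\mathrm{err}(w)\le q_0\qquad\text{and}\qquad\frac1{|w|}\sum_xw_x\frac{|x|}{t}\le q_0, \tag{9}
$$
with $k^*_t=0$ if there is none. The second condition asks that the list be confirmed in the observed studies at the rate promised for the target. No symmetric rule can exceed $k_t^*$ while meeting (9).

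**Theorem 4.** *Suppose that (A1) holds. Fix $0<q_0<q\le1/2$ and $\rho\ge1$, and let $\rho^*$ be as in (2). Let $L=\lfloor\rho t\rfloor$ and $t\to\infty$.*

*(a) If $\rho>\rho^*$, then Algorithm 2 with the weights (7) is valid at level $q$ for all large $t$, and*
$$
\inf_{p,\Pi}\ \mathbf P\big(|\widehat S|\ge k^*_t\big)\to1.
$$

*(b) If $\rho<\rho^*$, there is $c>0$ with the following property. For every $k$ and every sequence of procedures based on $f^{(1)},\dots,f^{(L)}$ and valid at level $q$, there are populations $\Pi_t$ under which*
$$
\mathbf P(k^*_t\ge k)\to1\qquad\text{and}\qquad\limsup\mathbf P(\widehat S\ne\varnothing)\le1-c.
$$
*Moreover, under $\Pi_t$ a symmetric rule using $t$ studies reports $k$ claims satisfying (9) with probability tending to one.*

The last sentence shows that the lower bound does not come from giving the benchmark access to the labels. For $q=0.1$, the factor is about $1.79$ at $q_0=0.01$ and about $12.9$ at $q_0=0.05$. It tends to one as $q_0\to0$. Hence associations that hold in nearly every population can be certified at almost no first-order cost.

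**Remark 3 (Richer evidence).** Theorem 3 also gives dimension-free bounds for finer summaries of a study.

- If each study grades each claim on $G$ levels, use the grade patterns as blocks, with $\nu_x=G^{-t}$. Any factor above $1+\log G/\mathrm{KL}(q_0\|q)$ then suffices, even without the second condition in (9).
- Given any ranking, for example by maximin p-values, let block $i\ge0$ contain the ranks in $[2^i,2^{i+1})$, with weight $1/\{(i+1)(i+2)\}$. The top $k=2^i-1$ claims then have $B=O(\log\log k)$.

We do not claim that these two bounds are sharp.

## 7 Conclusion and Discussions

The statement that stable associations generalize can be given a finite-sample error guarantee, with no model for the heterogeneity between studies or the dependence between variables. Relative to an oracle, the guarantee costs one study under weak dependence and the factor (2) in general.

Our optimality results concern binary confirmations, and the exact cost for real-valued evidence remains open. For an adaptive list size under weak dependence, we have not decided between a cost of one study and two. Finally, the guarantees require the target to be exchangeable with the sources. A target chosen because it differs from them needs further assumptions.

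## Supplement

### A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Condition on $\widehat S$ and the target's parameters. The indicator that claim $j$ is false is at most the conditional mean of $f^{(0)}_j/(1-\alpha)$. Average over $j\in\widehat S$ and take expectations. ∎

**Proof of Proposition 2.** (a) The maximin effect is $(1,v)$, where $v$ is the point of least norm in the convex hull of the $\xi^{(l)}$. By Wendel (1962), the convex hull of $L$ independent standard Gaussian vectors in $\mathbb R^d$ misses the origin with probability $2^{-(L-1)}\sum_{i<d}\binom{L-1}{i}$.

If $v=0$, only the first claim is reported, and it is true. Given $v\ne0$, rotation invariance makes all $d$ coordinates of $v$ nonzero almost surely. Each of these signs is wrong in the target with probability $1/2$.

(b) Take independent claims with $r_j=r<1$. The FDR is $r$ times the probability that some claim is confirmed by all sources. Let $p\to\infty$ and then $r\to1$.

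(c) Let all claims fail together with probability $u=1/(L+1)$, and let all be confirmed otherwise. The FDR is at least $u(1-u)^L\ge u/e$. ∎

### B Proof of Theorem 1

Condition on the seed. For distinct $h,l\in\{0,\dots,L\}$, let $S_{hl}=S_{lh}$ be the output of $\mathcal A$ on the studies other than $h$ and $l$. Let $R$ be the set of $h$ for which Algorithm 1 reports when run on the studies other than $h$. Define
$$
V_h=\mathbf 1\{h\in R\}\,\frac1L\sum_{l\ne h}\mathrm{FDP}_h(S_{hl}).
$$
By exchangeability, $\mathrm{FDR}=\mathbf EV_0=\mathbf E\sum_hV_h/(L+1)$. We bound this sum for every realization.

Let $s=|R|$. If $s\le1$, the sum is at most one. Suppose that $s\ge2$, and fix $h\in R$.

- If $l\in R\setminus\{h\}$, the run without $l$ passed its first check. Hence $\mathrm{FDP}_h(S_{hl})\le q$.
- If $l\notin R$, choose $l'\in R\setminus\{h\}$. The run without $h$ passed its second check, so $\mathrm{dist}(S_{hl},S_{hl'})\le q$. By (3) and the previous case, $\mathrm{FDP}_h(S_{hl})\le2q$.

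There are $s-1$ indices of the first kind and $L+1-s$ of the second. Therefore
$$
\sum_hV_h\le\frac{sq}{L}\{(s-1)+2(L+1-s)\}=\frac{q\,s(2L+1-s)}{L}\le q(L+1),
$$
since $s(2L+1-s)\le L(L+1)$ for every integer $s$. ∎

### C Proof of Theorem 2

We first establish two lemmas.

**Lemma 1.** *Let $S=\mathrm{Top}_k([L]\setminus\{l\})$ and $S'=\mathrm{Top}_k([L]\setminus\{l'\})$. Then*
$$
\mathrm{dist}(S,S')\le\max\{\mathrm{FDP}_l(S),\mathrm{FDP}_{l'}(S')\}.
$$

*Proof.* Take $j\in S\setminus S'$ and $i\in S'\setminus S$. Claim $j$ has the smaller score when $l$ is omitted, and the larger score when $l'$ is omitted. Subtracting the two inequalities gives
$$
f^{(l)}_j-f^{(l')}_j>f^{(l)}_i-f^{(l')}_i.
$$
Thus $f^{(l)}_j=1$ or $f^{(l')}_i=1$. Since this holds for every such pair, either all of $S\setminus S'$ fails in study $l$, or all of $S'\setminus S$ fails in study $l'$. Both sets have $k\cdot\mathrm{dist}(S,S')$ elements. ∎

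**Lemma 2.** *Suppose that (A1) and (A2) hold, and put $\delta_t(k)=5\cdot2^t\sqrt{\kappa/k}$. There are deterministic numbers $\phi_t(k)$, $k\in[p]$, such that:*

*(i) $\phi_{t+1}(k)\le\phi_t(k)$, and $\phi_t(k')\le\phi_t(k)+(k'-k)/k$ for $k'\ge k$;*

*(ii) $\mathrm{OPT}_t(k)\ge\phi_t(k)-\delta_t(k)$;*

*(iii) $\mathbf E\,|\mathrm{FDP}_l(\mathrm{Top}_k(I))-\phi_t(k)|\le\delta_t(k)$ whenever $|I|=t$ and $l\notin I$.*

*Proof.* It suffices to take $I=[t]$ and $l=0$. Put $M_x=\sum_{j\in C_x}f^{(0)}_j$ and
$$
n_x=\mathbf EN_x=\sum_jr_j^{|x|}(1-r_j)^{t-|x|},\qquad \theta_x=\frac{\mathbf EM_x}{n_x}.
$$
Cells with $n_x=0$ are almost surely empty and are omitted. The number $\theta_x$ is the posterior mean of a Bernoulli parameter whose prior is the empirical law of the $r_j$. It depends only on $|x|$, and is nondecreasing in $|x|$ by the monotone likelihood ratio property.

For a nonnegative vector $a$ with $|a|\ge k$, define, over real $w$,
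$$
G(a)=\min\Big\{\sum_xw_x\theta_x:\ 0\le w\le a,\ |w|=k\Big\},\qquad\phi_t(k)=G(n)/k.
$$
Splitting $w_x$ between the two extensions of $x$, in proportion to their expected sizes, preserves feasibility and cost. Adding mass $k'-k$ raises the cost by at most $k'-k$. These two facts give (i).

*Step 1: concentration.* Put $W_x=M_x-\theta_xN_x$, which has mean zero. Both $N_x$ and $W_x$ are sums over $j$ of terms that depend only on claim $j$ and are bounded in absolute value by $\mathbf 1\{j\in C_x\}$. By (A2), each has variance at most $\kappa n_x$. We claim that
$$
\mathbf E|N_x\wedge k-n_x\wedge k|\le\sqrt{2\kappa k},\qquad
\mathbf E\Big[(N_x\wedge k)\frac{|W_x|}{N_x}\Big]\le2\sqrt{2\kappa k}, \tag{10}
$$
where $0/0=0$. If $n_x\le2k$, both bounds follow from the variances.

If $n_x>2k$, the event $\{N_x<n_x/2\}$ has probability at most $2\sqrt{\kappa/n_x}\le\sqrt{2\kappa/k}$, and both integrands are at most $k$. Off this event the first integrand vanishes. The second is at most $2k|W_x|/n_x$, whose mean is at most $\sqrt{2\kappa k}$. This proves (10).

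Since $0\le\theta_x\le1$, we can also write
$$
G(a)=k-\max\Big\{\sum_xw_x(1-\theta_x):\ 0\le w_x\le a_x\wedge k,\ |w|\le k\Big\}.
$$
Truncating a maximizer gives $|G(N)-G(n)|\le\sum_x|N_x\wedge k-n_x\wedge k|$. Hence $\mathbf E|G(N)-G(n)|\le2^t\sqrt{2\kappa k}$.

*Step 2: comparison.* Consider a symmetric rule with selection $w$ of size $k$. Given $w$ and all studies, its number of target failures is a sum of independent hypergeometric variables. This sum has variance at most $k/4$ and mean
$$
\sum_xw_x\frac{M_x}{N_x}=\sum_xw_x\theta_x+\sum_xw_x\frac{W_x}{N_x}.
$$
By (10), the last sum has expected absolute value at most $2^{t+1}\sqrt{2\kappa k}$. The first sum on the right is at least $G(N)$. It equals $G(N)$ for $\mathrm{Top}_k$, because $\theta_x$ is nondecreasing in $|x|$.

The errors add up to at most $3\cdot2^t\sqrt{2\kappa k}+\sqrt k/2\le k\delta_t(k)$. This proves (ii) and (iii). ∎

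**Proof of part (a).** By Lemma 2(ii) and (iii),
$$
\mathbf E\{\mathrm{FDP}_l(S_{-l})-(q-\epsilon)\}_+\le2\delta_{L-1}(k).
$$
By Markov's inequality and a union bound, the first check in (5) fails with probability at most $2L\delta_{L-1}(k)/\epsilon$. By Lemma 1, the second check passes whenever the first does. ∎

**Proof of part (b).** We may assume $\delta_{L-2}(k)\le\epsilon$, since otherwise the bound is trivial. Choose $k_0\in\mathcal K$ with $k\le k_0\le(1+\epsilon)k$. Lemma 2(i) and (ii) give $\phi_{L-2}(k_0)\le q-2\epsilon$. Hence
$$
k^\circ=\max\{k'\in\mathcal K:\phi_{L-2}(k')\le\tilde q\}
$$
is at least $k_0$, and it is independent of the data and of the $U_j$.

The level $\tilde q$ has density $1/\epsilon$ and is independent of $\widehat\phi_I$. By Lemma 2(iii), it falls between $\widehat\phi_I(k')$ and $\phi_{L-2}(k')$ with probability at most $\delta_{L-2}(k')/\epsilon$. The grid is geometric, so
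$$
\sum_{k'\in\mathcal K,\ k'\ge k_0}(k')^{-1/2}\le\frac{C'}{\epsilon\sqrt k}
$$
for an absolute constant $C'$. It follows that $\widehat k(I)=k^\circ$ for all $L$ sets $I$, except with probability at most $C'L\delta_{L-2}(k)/\epsilon^2$.

Finally, $\phi_{L-1}(k^\circ)\le\phi_{L-2}(k^\circ)\le q-\epsilon$. Condition on $\tilde q$. By Lemmas 1 and 2(iii), the lists $\mathrm{Top}_{k^\circ}([L]\setminus\{l\})$ pass (5) except with probability at most $L\delta_{L-1}(k)/\epsilon$. Adding the two failure probabilities gives the result. ∎

**Proof of part (c).** Choose $\eta\in(0,1)$ with $q/(1-\eta)^2\le q+\epsilon$. For small $\tau>0$, take the nodes $z_i=i\tau$ for $0\le i<L$, together with $z_L=\eta$ and $z_{L+1}=1$. The divided-difference coefficients $c_i=\prod_{i'\ne i}(z_i-z_{i'})^{-1}$ satisfy
$$
\sum_ic_iz_i^s=0\qquad\text{for }0\le s\le L.
$$
Let $Q_+$ and $Q_-$ be the probability measures on the nodes proportional to the positive and negative parts of $(c_i)$. They have the same first $L$ moments.

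We have $c_{L+1}\ge1$ and $c_L<0$. So $Q_-$ is supported on $[0,\eta]$, and $Q_+$ gives no mass to $\eta$. Also, $|c_i|z_i^L=O(\tau)$ for $i<L$. Therefore
$$
\theta:=\frac{\int z^L(1-z)\,dQ_+}{\int z^L\,dQ_+}=O(\tau).
$$
Fix $\tau$ so that $\theta<\epsilon\eta$.

Draw a population of independent claims by sampling the confirmation probabilities $1-r_j$ independently from $Q_+$, or from $Q_-$. The matching moments give the $L$ source studies the same marginal law under both priors. Under $Q_-$, every $r_j\ge1-\eta$, so validity forces the reporting probability to be at most $q/(1-\eta)$. The same bound then holds on average under $Q_+$.

Under $Q_+$, a claim confirmed by all sources has posterior failure probability $\theta$. As $p\to\infty$, there are at least $k$ such claims with probability tending to one. For large $p$, the prior mean of $\mathrm{OPT}_L(k)$ is thus below $\epsilon\eta$. By Markov's inequality, the populations with $\mathrm{OPT}_L(k)\le\epsilon$ have prior mass at least $1-\eta$. One of them has reporting probability at most $q/(1-\eta)^2$. ∎

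### D Proof of Theorem 3

Condition throughout on the first $t$ studies.

**Part (a).** The function $g$ is affine and positive on $[0,1]$. Independence of the studies gives $\mathbf EE_x=\nu_xg(r_x)^m$, so $W=\sum_xE_x/g(r_x)^m$ has mean at most one.

On the event of reporting, put $u_x=\widehat w_x/|\widehat w|$. The sum $W$ is at least each of its terms. Step 3 of the algorithm and concavity of $\log g$ therefore give
$$
\log W\ge\sum_xu_x\log\frac{E_x}{g(r_x)^m}\ge-m\log g\big(\mathrm{err}(\widehat w)\big).
$$
Let $P$ be the probability of reporting, which we may assume positive. Let $\bar r$ be the mean of $\mathrm{err}(\widehat w)$ given reporting, so that the FDR equals $P\bar r$. By Jensen's inequality, $1\ge\mathbf EW\ge Pg(\bar r)^{-m}$. Thus
$$
g(\bar r)\ge P^{1/m}\ge1-\frac{\log(1/P)}m,
$$
which rearranges to
$$
\bar r\le q+\frac{q(1-q)}{m(q-q_0)}\log\frac1P\le q\Big(1+\log\frac1P\Big).
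$$
Since $P\{1+\log(1/P)\}\le1$, we obtain $P\bar r\le q$.

**Part (b).** For $y\in[0,1]$, concavity gives
$$
\log g(y)\ge y\log g(1)+(1-y)\log g(0)=\mathrm{KL}(q_0\|q)-\lambda(y-q_0).
$$
The variables $Y_l=\sum_xw_x\mathrm{FDP}_l(C_x)/|w|$, $l>t$, are independent, lie in $[0,1]$, and have mean $\mathrm{err}(w)\le q_0$. Moreover,
$$
\frac1{|w|}\sum_xw_x\log E_x\ge-B+m\,\mathrm{KL}(q_0\|q)-\lambda\sum_{l>t}(Y_l-q_0).
$$
By Hoeffding's inequality and (8), the right side is nonnegative with probability at least $1-\eta$. On that event $w$ is feasible in Step 3, so $|\widehat w|\ge|w|$. ∎

### E Proof of Theorem 4

**Part (a).** We have $\binom t{|x|}\le e^{tH(|x|/t)}$. The function $H$ is concave, and it is increasing on $[0,1/2]$. Every selection satisfying (9) therefore meets the conditions on $w$ in Theorem 3(b), with
$$
B=tH(q_0)+\log(t+1).
$$
Now $m\ge(\rho-1)t-1$ and $(\rho-1)\mathrm{KL}(q_0\|q)>H(q_0)$. For large $t$, the condition $m(q-q_0)\ge1-q$ holds, and (8) holds with $\eta=1/t$. Neither statement involves $p$ or $\Pi$.

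**Part (b).** Since $\rho<\rho^*$, continuity allows us to choose $a\in(0,q_0)$, $b\in(q,1)$ and $R',R$ with
$$
\rho\,\mathrm{KL}(a\|b)<R'<R<H(a)+\mathrm{KL}(a\|b). \tag{11}
$$
We first treat $k=1$, with $p=\lceil e^{Rt}\rceil$ claims. Under $P_0$, the claims fail independently with probability $b$. Under $P_J$, claim $J$ instead fails with probability $a$. Let $J$ be uniform on $[p]$.

*Step 1: $L$ studies cannot detect the good claim.* The likelihood ratio of the mixture over $J$ to $P_0$ is $p^{-1}\sum_j\Lambda_j$, where $\Lambda_j$ compares $L$ Bernoulli($a$) observations with $L$ Bernoulli($b$) observations. Under $P_0$, the $\Lambda_j$ are independent with mean one. Truncating them at $e^{R't}$ gives
$$
\mathbf E_0\Big|\frac1p\sum_j\Lambda_j-1\Big|\le2\,\mathbf P_{1}\big(\Lambda_1>e^{R't}\big)+\big(e^{R't}/p\big)^{1/2}.
$$
Under $P_1$, $t^{-1}\log\Lambda_1\to\rho\,\mathrm{KL}(a\|b)$ in probability. Both terms therefore vanish by (11).

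Under $P_0$, the FDR is $b$ times the reporting probability. A valid procedure thus reports with probability at most $q/b+o(1)$ under the mixture.

*Step 2: $t$ studies isolate the good claim.* Under $P_J$, the pattern $x$ of claim $J$ in the first $t$ studies satisfies $|x|/t\to a$ in probability. Given $x$, the probability that another claim shares it is at most
$$
p\,b^{|x|}(1-b)^{t-|x|}=\exp\big[t\{R-H(a)-\mathrm{KL}(a\|b)+o_P(1)\}\big].
$$
By (11), with probability tending to one, the cell of $J$ is $\{J\}$ and $|x|\le q_0t$.

*Step 3: a symmetric rule can find this cell.* We modify the population so that the outcome of claim $J$ is a function of the total $T=\sum_jf_j$. Under $P_J$, put
$$
\pi_s=\mathbf P(T=s),\qquad a_s=\mathbf P(f_J=1\mid T=s).
$$
These quantities do not depend on $J$, and $\max_s\pi_s=O(p^{-1/2})$. Draw independent bits $\psi(s)\sim\mathrm{Bernoulli}(a_s)$ for $0\le s\le p$. Define the population $P_{J,\psi}$ by first drawing $T$ from $(\pi_s)$, and then drawing $f$ from $P_J$ conditioned on this total and on $f_J=\psi(T)$.

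The totals of the $L$ studies are distinct with probability $1-O(L^2/\sqrt p)$. Given distinct totals, the corresponding values of $\psi$ are independent, so averaging over $\psi$ gives exactly the conditional law of $L$ studies from $P_J$. The joint law of $J$ and the data therefore changes by $o(1)$ in total variation. The conclusions of Steps 1 and 2 thus hold on average over $(J,\psi)$.

Under $P_{J,\psi}$, we have $r_J=\sum_s\pi_s\psi(s)$. Over the draw of $\psi$, this has mean $a$ and variance at most $\max_s\pi_s$. So $r_J\le q_0$ with probability tending to one.

Consider the rule that reports
$$
\{j:\ f^{(l)}_j=\psi(T^{(l)})\text{ for all }l\le t\}.
$$
It is symmetric, because the totals are invariant under relabelling, and it returns the cell of $J$. On average over $(J,\psi)$, it reports one claim satisfying (9), except with some probability $\eta_t\to0$.

*Step 4: fixing a population.* By Markov's inequality, the pairs $(J,\psi)$ for which this rule fails with probability at most $\sqrt{\eta_t}$ have prior mass at least $1-\sqrt{\eta_t}$. For one of them, the valid procedure reports with probability at most
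$$
\frac{q/b+o(1)}{1-\sqrt{\eta_t}}.
$$
This proves the assertion for $k=1$, with $c=1-q/b$.

For general $k$, replace each claim by $k$ identical copies. The likelihood ratios are unchanged, every claim still fails with probability $b$ under $P_0$, and the symmetric rule recovers $T$ by dividing the total by $k$. The same argument applies. ∎
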